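\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\hn}[1]{\lVert #1\rVert_{\calH}}
\newcommand{\en}[1]{\lVert #1\rVert_{n}}
\newcommand{\pto}{\overset{p}{\to}}

\title{\bf An elementary proof that kernel balancing weights converge to inverse propensity weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confounding in observational studies is often controlled by weights that minimize a penalized maximum mean discrepancy between each treatment group and the full sample. The main theorem of De and Huling (2025) states that, for a universal kernel, these weights converge in mean square to the normalized inverse propensity weights. Results of this kind have been obtained through convex duality and empirical process theory. In this paper, we give a proof in two elementary steps. Completing a square bounds the error of the optimal weights in terms of any other feasible weights, and post-stratifying the true weights on a finite partition gives feasible weights for which the bound is small. The only probabilistic tools are the law of large numbers and Chebyshev's inequality. The published statement leaves the size of the penalty unspecified. Our proof covers every penalty sequence for which the statement is true, including the customary order $n^{-2}$.
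\end{abstract}

\section{Introduction}

When treatment is not randomized, treated and untreated units usually differ in their covariates, and a causal comparison must correct for this. Weighting offers two ways to do so. One is to estimate and invert the propensity score \citep{rr}. The other is to choose weights that directly make the covariate distributions similar, for example as measured by a kernel maximum mean discrepancy (MMD) \citep{kallus}. \citet{dh} take the second route with a kernel built from a random forest. Their main result, Theorem 3.2, connects the two routes: if the kernel is universal, then the penalized MMD weights converge to the normalized inverse propensity weights.

Several earlier results are close to this theorem. \citet{hw} prove mean square convergence of minimax linear weights, without a normalization constraint, for general Donsker classes. They pass to a dual problem over functions and control its solution with localized empirical process bounds. \citet{hmz} specialize to kernels and obtain finite sample bounds under conditions on eigenvalues and eigenfunctions. \citet{chen}, whom De and Huling follow, treat normalized weights for a universal kernel with a Donsker unit ball. More recently, \citet{son} prove mean square convergence for a different kernel balancing criterion.

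A more elementary approach is to compare the objective at its minimizer with its value at the true inverse propensity weights, as \citet{kallus} does to bound bias. \citet{hmz} point out its limitation: the true weights themselves leave an imbalance of order $n^{-1/2}$. With the customary penalty $n^{-2}\sum_i w_i^2$, the square of this imbalance is as large as the whole penalty. The comparison therefore shows that the optimal weights are bounded in mean square, but not that they converge.

We show that the comparison succeeds once the true weights are rescaled within the cells of a finite partition, and the objective is recentered by completing a square. The resulting proof uses no dual problem, optimality condition, spectral decomposition or uniform limit theorem. Both devices have precedents. The rescaling is post-stratification \citep{holt}, which has recently also been studied in importance sampling \citep{yao}. \citet{liu} bound the discrepancy of optimal kernel weights by that of reference weights which improve on the true ones; they build these from eigenfunction control variates. Completing the square is a familiar step in Tikhonov regularization \citep{engl}, and here it takes the place of the duality argument of \citet{hw}. Our contribution is to combine the two into a short proof, and to show that it covers the whole range of valid penalties.

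\section{Preliminaries}

\subsection{Assumptions and notation}\label{sec:notation}

Let $(X_i,A_i)$, $i=1,\dots,n$, be independent copies of $(X,A)$, where $A\in\{0,1\}$ is the treatment and $X\in\calX\subseteq\mathbb{R}^d$ has law $P$. Let $S_a=\{i:A_i=a\}$ and $n_a=|S_a|$. We ignore the event that a group is empty, since its probability tends to zero. We assume positivity, that is, $\pi(x)=\Pr(A=1\mid X=x)\in(0,1)$. With $p_a=\Pr(A=a)$, the normalized inverse propensity weights are
\[
w_i^*=r_{A_i}(X_i),\qquad r_1=\frac{p_1}{\pi},\qquad r_0=\frac{p_0}{1-\pi}.
\]
Write $Pf=\int f\,dP$, and let $Q_a$ be the law of $X$ given $A=a$. By Bayes' rule,
\begin{equation}\label{eq:bayes}
Q_a(r_af)=Pf .
\end{equation}

Let $K$ be a fixed positive definite kernel with reproducing kernel Hilbert space $\calH$. Put $\phi(x)=K(x,\cdot)$, so that $g(x)=\langle\phi(x),g\rangle_\calH$ for $g\in\calH$. As in Section 2.3 of \citet{dh}, the kernel is bounded: $M=\sup_x\hn{\phi(x)}<\infty$. We also take $\calH$ to be a separable space of Borel functions, so that $\phi$ is Borel measurable.

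The kernel is \emph{universal} if, for each compact $Z\subseteq\calX$, the functions $K(y,\cdot)$ with $y\in Z$ span a dense subspace of $C(Z)$. For a bounded universal kernel, separability and measurability are automatic. Indeed, every member of $\calH$ is then a uniform limit of continuous functions. A member orthogonal to $\phi(y)$ for all $y$ in a countable dense set therefore vanishes, so these $\phi(y)$ span a dense subspace of $\calH$.

\subsection{Kernel imbalance and balancing weights}

The imbalance left in group $a$ by weights $w$ is
\[
b_a(w)=\frac1{n_a}\sum_{i\in S_a}w_i\phi(X_i)-\frac1n\sum_{i=1}^n\phi(X_i)\in\calH .
\]
Its norm is the MMD between the weighted group and the full sample. For a deterministic penalty $\lambda_n>0$, the balancing weights $\hat w$ of \citet{dh} solve
\begin{equation}\label{eq:opt}
\min_w\ \hn{b_1(w)}^2+\hn{b_0(w)}^2+\frac{\lambda_n}{2}\sum_{i=1}^n w_i^2
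\quad\text{subject to}\quad \sum_{i\in S_a}w_i=n_a,\ \ a=0,1.
\end{equation}

This problem separates over the two groups, so we usually fix $a$ and write $Q,r,b$ for $Q_a,r_a,b_a$. Let $P_n$ denote the average over all units and $Q_n$ the average over $S_a$. We identify a function with its vector of values on $S_a$ and put $\en{w}^2=Q_n(w^2)$. Then $b(w)=Q_n(w\phi)-P_n\phi$, and on $S_a$ the weights $\hat w$ minimize
\[
J(w)=\hn{b(w)}^2+\rho\en{w}^2,\qquad \rho=n_a\lambda_n/2,
\]
among \emph{feasible} weights, those with $Q_nw=1$.

Given the treatments, the covariates in $S_a$ are independent draws from $Q$. Expanding the square shows that, for $f:\calX\to\calH$,
\begin{equation}\label{eq:var}
E\big[n_a\hn{Q_nf}^2\big]\le Q\hn{f}^2\ \text{ if }Qf=0,
\qquad
E\big[n_a\hn{P_nf}^2\big]\le P\hn{f}^2\ \text{ if }Pf=0 .
\end{equation}

Suppose that $w_i=v_{A_i}(X_i)$ for fixed functions $v_a\in L_2(Q_a)$, and that $n\lambda_n\to0$. Then the penalty in \eqref{eq:opt} tends to zero in probability, and $b_a(w)\pto Q_a(v_a\phi)-P\phi$ by \eqref{eq:var}. The limiting form of \eqref{eq:opt} is thus
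\begin{equation}\label{eq:lim}
\min_{v_a\in L_2(Q_a)}\ \sum_{a=0,1}\hn{Q_a(v_a\phi)-P\phi}^2
\quad\text{subject to}\quad Q_av_a=1,\ \ a=0,1.
\end{equation}

\subsection{An error bound for balancing weights}

The following deterministic inequality is all that we need to know about the minimizer.

\begin{prop}\label{prop:square}
For every feasible $u$ and every $g\in\calH$,
\[
\en{\hat w-g}\le\en{u-g}+\rho^{-1/2}\hn{b(u)}+\rho^{1/2}\hn{g}.
\]
\end{prop}

We will take $g$ to be a fixed approximation of $r$. Since $\rho$ may be as small as a multiple of $1/n$, we then need feasible weights $u$ that are close to $r$ and have imbalance $o_p(n^{-1/2})$. These weights appear only in the proof, so they may depend on the unknown propensity score.

\section{Methods}

\subsection{Post-stratified inverse propensity weights}

Take a finite partition of $\calX$, and rescale the true weights in each cell so that the cell has the same mass in the weighted group as in the full sample. The rescaled weights are feasible, and they exactly balance every function that is constant on cells. Only the variation of $\phi$ within cells then contributes to the imbalance, and a fine partition makes this variation small. This leads to the following result.

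\begin{prop}\label{prop:strat}
If $Pr<\infty$, there are nonnegative feasible weights $u$, depending on the sample, such that
\[
\en{u-r}+\sqrt{n_a}\,\hn{b(u)}\pto0 .
\]
\end{prop}

\subsection{Asymptotic results for the balancing weights}

We prove convergence under three conditions.
\begin{description}
\item[Condition 1:] $\calH$ is dense in $L_2(P)$.
\item[Condition 2:] $E[1/\pi(X)]$ and $E[1/\{1-\pi(X)\}]$ are finite.
\item[Condition 3:] $n\lambda_n\to0$ and $\liminf_n n^2\lambda_n>0$.
\end{description}

\citet{dh} assume that $K$ is universal, that $\pi$ is continuous and that the unit ball of $\calH$ is $P$-Donsker. They invoke compactness of $\calX$ when they introduce \eqref{eq:opt}. On a compact $\calX$, universality gives Condition 1, because $C(\calX)$ is dense in $L_2(P)$. Continuity and positivity give Condition 2, because $\pi$ is then bounded away from $0$ and $1$. We do not use the Donsker assumption. Condition 3 specifies the penalty, which their statement leaves open.

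\begin{theorem}\label{thm:main}
Suppose that Conditions 1--3 hold. In particular, it suffices that $\calX$ is compact, $K$ is universal, $\pi$ is continuous and Condition 3 holds. Then:
\begin{enumerate}
\item[(a)] The limiting problem \eqref{eq:lim} has the almost surely unique solution $v_a=r_a$, which gives the weights
\[
w_i^*=A_i\frac{p_1}{\pi(X_i)}+(1-A_i)\frac{1-p_1}{1-\pi(X_i)} .
\]
\item[(b)] The solution of \eqref{eq:opt} satisfies $\frac1n\sum_{i=1}^n(\hat w_i-w_i^*)^2\pto0$.
\end{enumerate}
Both conclusions remain true if the weights are also constrained to be nonnegative.
\end{theorem}

Consistency of the weighted estimator of the average treatment effect follows. Suppose that the outcome $Y=Y(A)$ is square integrable, and that each potential outcome $Y(a)$ is integrable and independent of $A$ given $X$. By the Cauchy--Schwarz inequality and part (b), $Q_n(\hat wY)-Q_n(rY)\pto0$. By the law of large numbers, $Q_n(rY)\pto E[Y(a)]$.

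\subsection{Necessity of the conditions}

The printed statement of Theorem 3.2 of \citet{dh} mentions neither the size of the penalty nor compactness. The next result shows that it is false without restrictions of the kind above. This result plays no part in the proof of Theorem \ref{thm:main}.

\begin{prop}\label{prop:sharp}
Consider models in which $K$ is bounded and universal, the unit ball of $\calH$ is $P$-Donsker, and $\pi$ is continuous with values in $(0,1)$.
\begin{enumerate}
\item[(i)] For every sequence $\lambda_n$ that violates Condition 3, conclusion (b) fails in some such model with $\calX$ compact.
\item[(ii)] If $\calX$ is not compact, conclusion (b) can fail when either Condition 1 or Condition 2 is dropped and the other two conditions are kept.
\end{enumerate}
\end{prop}

Thus Condition 3 describes exactly the penalty sequences for which the theorem of De and Huling holds on compact covariate spaces. It includes the order $n^{-2}$ used by \citet{hw} and \citet{chen}. It excludes a constant $\lambda_n$.

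\section{Discussion}

We have derived the convergence of kernel balancing weights from one algebraic identity and one variance calculation. Empirical process theory is avoided because the random minimizer never enters a probabilistic estimate. Proposition \ref{prop:square} replaces it by explicit weights, after which only finitely many fixed functions are averaged. The constraints need no separate treatment, because the post-stratified weights already satisfy them.

The methods of \citet{hw} and \citet{hmz}, with which we have compared ours, also give finite sample bounds, and the former apply beyond Hilbert spaces. The text of \citet{dh} available to us does not include its proofs, and we have not examined the proofs of \citet{chen} or \citet{son}. Like the original theorem, Theorem \ref{thm:main} concerns a fixed kernel. It does not cover a forest kernel that is refitted as $n$ grows.

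\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\subsection*{S1\quad Proof of the main theorem}

\begin{proof}[Proof of Proposition \ref{prop:square}]
The reproducing property gives $\langle b(w),g\rangle_\calH=Q_n(wg)-P_ng$. Hence the terms $\pm2\rho Q_n(wg)$ cancel when we expand
\[
\hn{b(w)+\rho g}^2+\rho\en{w-g}^2=J(w)+\big\{\rho^2\hn{g}^2+\rho\en{g}^2-2\rho P_ng\big\}.
\]
The term in braces does not depend on $w$, so $\hat w$ also minimizes the left side among feasible weights. Therefore
\[
\rho\en{\hat w-g}^2\le\hn{b(u)+\rho g}^2+\rho\en{u-g}^2 .
\]
Divide by $\rho$, take square roots and apply the triangle inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:strat}]
Let $\Delta_n$ be the minimum of $\en{u-r}+\sqrt{n_a}\hn{b(u)}$ over the compact set of nonnegative feasible $u$. We must show that $\Delta_n\pto0$. Fix $\epsilon>0$.

\emph{The partition.} Given a finite partition of $\calX$, discard its $P$-null cells and put $\psi=\phi-E[\phi(X)\mid X\in B]$ on each remaining cell $B$. We can choose the partition so that
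\begin{equation}\label{eq:fine}
P\big\{(1+r)\hn{\psi}^2\big\}\le\epsilon .
\end{equation}
Indeed, since $\calH$ is separable, $\calX$ splits into countably many Borel sets on each of which $\phi$ has diameter at most $\eta$. Merge all but the first $m$ of them into one cell $B_0$. The left side of \eqref{eq:fine} is then at most $\eta^2P(1+r)+4M^2P\{(1+r)1_{B_0}\}$. Take $\eta$ small and then $m$ large.

\emph{The weights.} With probability tending to one, every cell contains a unit of $S_a$. On this event, set
\[
u_i=c_B\,r(X_i)\ \text{ for }X_i\in B,\qquad c_B=\frac{P_n1_B}{Q_n(r1_B)} .
\]
Then $u\ge0$ and $Q_n(u1_B)=P_n1_B$ for every $B$. Summing over cells shows that $u$ is feasible. By \eqref{eq:bayes} and the law of large numbers, $c_B\pto1$ and $\en{r}^2\pto Pr<\infty$. Hence $\en{u-r}\pto0$.

\emph{The imbalance.} The function $\phi-\psi$ is constant on cells, so $u$ balances it exactly. Therefore
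\[
b(u)=Q_n(u\psi)-P_n\psi=\big\{Q_n(r\psi)-P_n\psi\big\}+\sum_B(c_B-1)\,Q_n(r\psi1_B).
\]
All averages on the right are centered, because $Q(r\psi1_B)=P(\psi1_B)=0$. Moreover, $Q\hn{r\psi}^2=P(r\hn{\psi}^2)$ by \eqref{eq:bayes}. By \eqref{eq:var}, each $Q_n(r\psi1_B)$ is $O_p(n_a^{-1/2})$, so the finite sum is $o_p(n_a^{-1/2})$. By \eqref{eq:var} and \eqref{eq:fine}, the variable $Z_n=\sqrt{n_a}\hn{Q_n(r\psi)-P_n\psi}$ has $EZ_n^2\le2\epsilon$. Thus $\Delta_n\le Z_n+o_p(1)$, and Chebyshev's inequality gives
\[
\limsup_n\Pr(\Delta_n>2t)\le2\epsilon/t^2\qquad\text{for every }t>0.
\]
Since $\Delta_n$ does not depend on $\epsilon$, we may let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $a$. Condition 2 gives $Qr^2=Pr<\infty$. Since $Q\le P/p_a$, Condition 1 shows that $\calH$ approximates every bounded function in $L_2(Q)$. Hence $\calH$ is dense in $L_2(Q)$.

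(a) By \eqref{eq:bayes}, $Qr=1$ and $Q(v\phi)-P\phi=Q\{(v-r)\phi\}$. The latter vanishes if and only if $Q\{(v-r)g\}=0$ for all $g\in\calH$. By density, this means that $v=r$ almost surely.

(b) Fix $g\in\calH$ and take $u$ from Proposition \ref{prop:strat}. Proposition \ref{prop:square} and the triangle inequality give
\[
\en{\hat w-r}\le2\en{r-g}+\en{u-r}+\rho^{-1/2}\hn{b(u)}+\rho^{1/2}\hn{g}.
\]
By Condition 3, $\rho\to0$ and $\rho^{-1}=O_p(n_a)$, so the last three terms are $o_p(1)$. The first term converges in probability to $2\lVert r-g\rVert_{L_2(Q)}$, which can be made arbitrarily small by the choice of $g$. Hence $\en{\hat w-r}^2\pto0$. Multiply by $n_a/n$ and sum over $a$.

Under a nonnegativity constraint the argument is unchanged, since $r$ and $u$ are nonnegative and the proof of Proposition \ref{prop:square} applies to any feasible set.
\end{proof}

\subsection*{S2\quad Counterexamples}

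\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The Donsker assumption holds for every bounded universal kernel. The empirical process at $f\in\calH$ equals $\langle\sqrt n(P_n-P)\phi,f\rangle_\calH$, and the central limit theorem holds for independent, identically distributed, square integrable variables in a separable Hilbert space \citep[Chapter 10]{lt}.

We work with $a=1$ and write $\hat b=b(\hat w)$. Differentiating $J$ in a direction that moves weight from one unit to another gives
\begin{equation}\label{eq:foc}
\rho(\hat w_j-\hat w_i)=\hat b(X_i)-\hat b(X_j),\qquad i,j\in S_1 .
\end{equation}

\emph{(i) Large penalties.} Suppose that $n\lambda_n\ge c>0$ along a subsequence. Take any model of the stated kind with $\calX$ compact and $\pi(X)$ not almost surely constant. If (b) held, then $\hn{\hat b}\le M\en{\hat w-r}+\hn{b(r)}\pto0$. Along the subsequence, \eqref{eq:foc} would give $\max_{i,j\in S_1}|\hat w_i-\hat w_j|\le2M\hn{\hat b}/\rho\pto0$. As the weights average to one, this forces $r=1$ almost surely, a contradiction.

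\emph{(i) Small penalties.} Suppose that $\liminf n^2\lambda_n=0$. Choose sample sizes $N_k\ge2$ such that $N_k^2\lambda_{N_k}\le2^{-k}$ and $m_k=\lceil\log_2N_k\rceil$ is strictly increasing. Let $\calX$ be the Cantor set, identified with $\{0,1\}^{\mathbb N}$. Let $P$ be fair coin tossing and $\pi\equiv1/2$, so that $w^*\equiv1$. Put
\[
K(x,y)=\sum_{k\ge1}2^{-k}\,1\{x\text{ and }y\text{ share their first }m_k\text{ digits}\}.
\]
This kernel is bounded and continuous. It is universal because $\calH$ contains the indicator of every cylinder.

Let $n=N_k$. Call a cylinder of length $m_k-1$ \emph{good} if its left half contains only a treated unit $i$, and its right half contains only a treated unit $j$ and one control. For such a pair, the terms of $K$ with index below $k$ cancel in \eqref{eq:foc}. The remaining terms give
\[
\rho(\hat w_j-\hat w_i)=2^{1-k}(\hat w_i-\hat w_j)/n_1+\gamma/n,
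\]
where $\gamma\ge2^{-k}$ is the contribution of the control. Since $n_1\rho\le2^{-k}$, we obtain $\hat w_j-\hat w_i\ge n_1/(3n)$. If $G$ is the number of good cylinders, it follows that
\[
\frac1n\sum_{i=1}^n(\hat w_i-1)^2\ge\frac{G}{18n}\Big(\frac{n_1}{n}\Big)^2 .
\]
With $q=2^{-m_k}\in(1/(2n),1/n]$, we have $EG=(2q)^{-1}n(n-1)(n-2)(q/2)^3(1-2q)^{n-3}$. So $E(G/n)$ is bounded away from zero for large $k$. Since $G/n\le1$ and $n_1/n\pto1/2$, conclusion (b) fails.

\emph{(ii) Without Condition 1.} Let $\calX=\mathbb R$ and $K(x,y)=\frac12\int_{-1}^1\cos\{t(x-y)\}\,dt$. Suppose that a finite signed measure $\mu$ on a compact set $Z$ annihilates $K(y,\cdot)$ for all $y\in Z$. Then $\iint K\,d\mu\,d\mu=0$, so the Fourier transform of $\mu$ vanishes on $[-1,1]$. This transform is entire, so $\mu=0$. By the Hahn--Banach theorem, $K$ is universal.

Let $P$ have characteristic function $(1-|t|)_+$, and let $\pi(x)=\frac12+\frac14\cos2x$. The characteristic functions of $Q$ and $P$ agree on $[-1,1]$, so $Q\phi=P\phi$. Take $\lambda_n=n^{-3/2}$. From $J(\hat w)\le J(1)$ and \eqref{eq:var},
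\[
\en{\hat w-1}^2=\en{\hat w}^2-1\le\hn{b(1)}^2/\rho=O_p(n^{-1/2}).
\]
Since $r$ is not almost surely $1$, conclusion (b) fails.

\emph{(ii) Without Condition 2.} Let $\calX=\{1,2,\dots\}$, $P(\{k\})=\pi(k)=2^{-k}$ and $K(k,l)=16^{-k}1\{k=l\}$. The kernel is universal, Condition 1 holds, and $r(k)=2^k/3$. Under Condition 3, $\hn{\hat b}^2\le J(1)=O(1)$. Also $|\hat b(k)|\le4^{-k}\hn{\hat b}$.

For $n=4^k$, with probability bounded away from zero there are treated units $i,j$ with $X_i=k$ and $X_j=k+1$. For these units, \eqref{eq:foc} gives $|\hat w_j-\hat w_i|\le2\hn{\hat b}/(n\rho)=O_p(1)$, whereas $w_j^*-w_i^*=\sqrt n/3$. They alone contribute at least $1/18-o_p(1)$ to the mean squared error, so conclusion (b) fails.
\end{proof}

\end{document}
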